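\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{times}
\usepackage{natbib}
\usepackage[title]{appendix}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\Env}{\mathrm{Env}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{An Exact Test For Linear Models With Many Covariates\\ That Adapts To The Error Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

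\begin{abstract}
We construct a randomized test of one regression coefficient whose Type I error is at most $\alpha$ in finite samples, for every fixed design and every exchangeable error distribution. We compare its power with that of an oracle who knows the error distribution, allowing the number of nuisance covariates to be any fraction below one of the sample size. The comparison assumes that the nuisance leverages are bounded away from one, that the tested covariate is a linear function of the others plus independent sub-Gaussian noise of constant variance, and that the errors are i.i.d.\ with finite variance. Asymptotically, the test is at least as powerful as the oracle, once an arbitrarily small amount of Gaussian noise is added to the oracle's data. For log-concave errors with finite Fisher information no such noise is needed, and the common power is determined by the Fisher information of the residual vector. For every non-normal error distribution with finite variance, the test is strictly more efficient than the t-test. An example shows that the condition on the tested covariate cannot simply be dropped. The result is information-theoretic: we give no efficient algorithm for the test.
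\end{abstract}

\section{Introduction}

We study the linear model
\begin{equation}\label{eq:model}
y = x\beta + Z\gamma + \eps .
\end{equation}
Here $x\in\R^{n}$ is the covariate of interest, and $Z\in\R^{n\times p}$ has rank $p<n$ and includes the intercept. Both are held fixed. The hypothesis to be tested is
\[
H_{0}:\beta=0 .
\]
Any single contrast of slopes can be put in this form. As in \cite{LB21}, a test is called exact if, at the given $n$, its Type I error is at most $\alpha$ for every $\gamma$ and every exchangeable distribution of $\eps$.

\cite{LB21} showed that exact tests with useful power exist for general designs. This raises the question of how much power exactness must cost. The t-test is the natural benchmark for normal errors, but for other errors it is inefficient. The demanding benchmark is an oracle who knows the error distribution, and whose test need only be valid for that distribution. The existing results on the two sides of this comparison are as follows.
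\begin{itemize}
\item The cyclic permutation test \citep{LB21} is exact when $n/p$ is about $1/\alpha$ or larger. Its power was studied by simulation.
\item The residual permutation test \citep{WWW25} is exact for $p<n/2$, with power guarantees in terms of rates. The test of \cite{G24} has level $2\alpha$ and is non-trivial in the same range; see also \cite{LZZ26}. The test of \cite{DT24} permutes within strata of equal covariates.
\item For fixed $p$, ignorance of the error distribution costs nothing asymptotically \citep{St56,Sto75,B82}. \cite{FKXS24} give a version of this theory for convex losses. The validity of these procedures is asymptotic.
\item When $p/n$ has a positive limit, the classical efficiency theory fails \citep{EBBLY13,DM16}. For Gaussian designs, \cite{BBEY13} find the best M-estimator for a known log-concave error distribution, and \cite{BK25} tune a loss from the data. \cite{BKMMZ19} compute Bayes risks for designs with i.i.d.\ entries and known distributions.
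\item For fixed designs in that regime, \cite{LBE18} prove asymptotic normality of the coordinates of M-estimators. The review in \cite{LB21} records testing with such estimators as an open problem.
\end{itemize}

We show that exactness and adaptation can be had together when $p$ is proportional to $n$. We construct one test, the Mixture Score Test (MST), that is exact for every design. Suppose that the leverages of $Z$ are bounded away from one, that $x$ differs from a vector in the span of $Z$ by independent standardized sub-Gaussian noise, and that the errors are i.i.d.\ from an unknown $F$ with finite variance. Theorem \ref{thm:power} states that, for every $\tau>0$, the MST is asymptotically at least as powerful as the oracle for the error distribution $F*N(0,\tau)$. No model is assumed for $Z$, and $F$ may be skewed, multimodal or discrete. If $F$ is log-concave with finite Fisher information, one can take $\tau=0$. To our knowledge, adaptation to the oracle in this regime was not known even for asymptotically valid tests.

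The result has limits. The MST is randomized, and we do not know how to compute it efficiently. Its Type I error is controlled for errors without a variance, but our power theorem does not cover them. Finally, the power theorem concerns typical $x$. Proposition \ref{prop:exception} shows that for some $x$ no exact test can match the oracle.

\section{Mixture Score Test}\label{sec:test}

\subsection{Main idea}

Let $V$ be the orthogonal complement of the column span of $Z$. Let $P$ be the projection onto $V$, let $d=n-p$, and let $r=Py$ be the residual vector. We write $|\cdot|$ for the Euclidean norm. Densities and gradients are taken in $V$.

If $P\eps$ had a known density $m$, the locally best statistic based on $r$ would be $x^{T}\psi(r)$, where $\psi=-\nabla\log m$ is the score. When $p/n$ is small, $\psi$ is close to a function applied to each residual separately. When $p/n$ is not small, $\psi$ is a complicated function of $d$ variables, and we have one observation from which to learn it.

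We first add a little Gaussian noise, and work with
\begin{equation}\label{eq:rt}
r_{t}=r+\sqrt{t}\,Pg,\qquad g\sim N(0,I_{n}).
\end{equation}
Given their unordered values, exchangeable errors have the form $\Pi e$, where $e\in\R^{n}$ is fixed and $\Pi$ is a uniform random permutation matrix. Up to permutation, there are few essentially different vectors $e$. Hence a single mixture is close in relative entropy to all the null distributions of $r_{t}$ with $|e|$ not too large. For a random $t$, its score is then close to all of their scores, whatever $Z$ may be.

We use this score in place of $\psi$, and take the worst critical value over all $e$. Exactness is then automatic. The difficulty is that the worst $e$ may depend on $x$, so the critical value could be large. It turns out that the squared error of the score is about $n^{1/3}$, while the logarithm of the number of relevant $e$ is at most about $n^{1/2}$. The product is $o(n)$, and this makes the worst case harmless.

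\subsection{Construction for high power}

Assume $n\ge3$, and let $\cB=\{e\in\R^{n}:|e|\le\sqrt{n}\log n\}$.

\begin{proposition}\label{prop:net}
For $0<\rho\le\sqrt n$ there is a finite set $\cN(\rho)\subset\cB$ such that every $e\in\cB$ is within distance $\rho$ of a permutation of an element of $\cN(\rho)$, and
\[
\log|\cN(\rho)|\le C\sqrt{n}\,(\log n)^{4}/\rho
\]
for a universal constant $C$.
\end{proposition}

Let $m_{e,t}$ be the density of $P\Pi e+\sqrt t\,Pg$, and let $\psi_{e,t}=-\nabla\log m_{e,t}$. Define the mixture and its score by
\begin{equation}\label{eq:mixture}
\hat m_{t}=\frac{1}{|\cN(n^{1/6})|}\sum_{a\in\cN(n^{1/6})}m_{a,t},\qquad \hat\psi_{t}=-\nabla\log\hat m_{t}.
\end{equation}
These functions depend on $Z$ but not on $x$. Mixtures over permutations are familiar from compound decision theory \citep{GR09}.

The test has one tuning parameter $\eta\in(0,1/2]$, and draws $t$ uniformly from $[\eta,2\eta]$. We write $\P_{e}$ and $\E_{e}$ for probability and expectation over $(\Pi,g,t)$ when $r=P\Pi e$.

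\begin{proposition}\label{prop:score}
There is a constant $C_{\eta}$ such that, for every $Z$ and every $e\in\cB$,
\[
\E_{e}|\hat\psi_{t}(r_{t})-\psi_{e,t}(r_{t})|^{2}\le C_{\eta}\,n^{1/3}(\log n)^{4}.
\]
\end{proposition}

The proof rests on the identity between relative entropy and mismatched estimation error \citep{V10}. Put $\nu(u)=u/\max(|u|,\eta\sqrt n/2)$, and define
\begin{equation}\label{eq:stat}
S=x^{T}\nu\{\hat\psi_{t}(r_{t})\},\qquad T=\frac{x^{T}r}{|r|},\qquad
D=\max\big\{|S|\,I(|r|^{2}\le n\log n),\ \eta|T|\big\},
\end{equation}
with $T=0$ if $r=0$. The statistic $S$ supplies the local power. The indicator disposes of error vectors outside $\cB$, and the term $\eta|T|$ detects distant alternatives.

\subsection{Construction for Type I error control}

The critical value is the worst case over the nuisance parameter $e$, as in the maximized Monte Carlo tests of \cite{D06}:
\begin{equation}\label{eq:crit}
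c(x,Z)=\inf\Big\{c\ge0:\ \sup_{e\in\R^{n}}\P_{e}(D>c)\le\alpha\Big\}.
\end{equation}
It is finite because $D\le|x|$.

\begin{theorem}\label{thm:exact}
For every $x$, $Z$, $\gamma$, $\eta$ and every exchangeable $\eps$, we have $\P_{H_{0}}\{D>c(x,Z)\}\le\alpha$.
\end{theorem}

To bound the critical value we use two conditions on the design, with a constant $\kappa\in(0,1)$.
\begin{enumerate}[{A}1]
\item Every leverage of $Z$ is at most $1-\kappa$. That is, $P_{ii}\ge\kappa$ for all $i$.
\item $x$ is a realization of $Z\omega+\xi$, where $\omega$ is arbitrary and $\xi_{1},\ldots,\xi_{n}$ are independent of each other and of $\eps$. They have mean zero and variance one, and $\E\exp(s\xi_{i})\le\exp\{s^{2}/(2\kappa)\}$ for all $s$.
\end{enumerate}
Condition A1 implies $d\ge\kappa n$, and allows $p/n$ to have any limit below one. A model of the form A2 is also used in the power analysis of \cite{WWW25}. The unit variance is only a normalization, since the test is unchanged when $x$ is rescaled. All Type I errors and powers below are conditional on $x$, and $o_{P}(1)$ refers to the draw of $x$. For Gaussian $\xi$, our statements therefore hold for each $Z$ satisfying A1 and all but a vanishing fraction of the directions of $Px$.

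Let $\zeta\sim N(0,1)$, and define $z$ and $c_{\eta}$ by
\[
\P(|\zeta|>z)=\alpha,\qquad \P(|\zeta|>c_{\eta})+6\eta/c_{\eta}^{2}=\alpha .
\]
Then $c_{\eta}\downarrow z$ as $\eta\downarrow0$.

\begin{theorem}\label{thm:crit}
Fix $\eta$, and assume A1 and A2 with $\kappa=\eta$. Then $c(x,Z)\le c_{\eta}+o_{P}(1)$ as $n\to\infty$, uniformly over $Z$ and the distribution of $\xi$.
\end{theorem}

\subsection{Summary of the MST}

\begin{enumerate}[Step 1]
\item From the design alone, form the mixture \eqref{eq:mixture} and the critical value \eqref{eq:crit}.
\item Regress $y$ on $Z$ and keep the residual vector $r$.
\item Draw $t\sim\mathrm{Unif}[\eta,2\eta]$ and $g\sim N(0,I_{n})$, and form $r_{t}$ by \eqref{eq:rt}.
\item Compute $D$ by \eqref{eq:stat}, and reject $H_{0}$ if $D>c(x,Z)$.
\end{enumerate}

\section{Power}\label{sec:power}

\subsection{The oracle}

For the power analysis we add a condition on the errors.
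\begin{enumerate}[{A}1]
\setcounter{enumi}{2}
\item The errors are i.i.d.\ from a distribution $F$ with variance $\sigma^{2}\le1/\kappa$.
\end{enumerate}
Let $\Pow(\beta)$ be the rejection probability of the MST in model \eqref{eq:model}. It does not depend on $\gamma$.

For $\tau\ge0$ put $F_{\tau}=F*N(0,\tau)$. Let $\E^{\tau}_{\beta,\gamma}$ denote expectation in model \eqref{eq:model} with i.i.d.\ errors from $F_{\tau}$. The two-sided power envelope of the oracle is
\[
\Env_{\tau}(\beta)=\sup\Big\{\inf_{\gamma}\tfrac12\big(\E^{\tau}_{\beta,\gamma}\phi+\E^{\tau}_{-\beta,\gamma}\phi\big):\ 0\le\phi\le1,\ \sup_{\gamma}\E^{\tau}_{0,\gamma}\phi\le\alpha\Big\}.
\]
The oracle's test $\phi$ may depend on $F$, $\tau$, $|\beta|$ and the design. It is not told $\gamma$, and its power must hold for every $\gamma$. Since the oracle can add noise itself, $\Env_{\tau}$ is non-increasing in $\tau$.

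For $\tau>0$, let $m_{\tau}$ be the density of $P\eps+\sqrt\tau Pg$, and define the Fisher information of the residual vector by
\[
J_{\tau}=\int_{V}\frac{|\nabla m_{\tau}|^{2}}{m_{\tau}},\qquad J_{0}=\lim_{\tau\downarrow0}J_{\tau}.
\]
It depends on $F$ and $Z$, and is non-increasing in $\tau$. Finally, let $Q(\mu)=\P(|\zeta+\mu|>z)$ be the power curve of the two-sided z-test.

\begin{theorem}\label{thm:power}
There is a sequence $\eta_{n}\to0$, depending only on $\alpha$, for which the MST with $\eta=\eta_{n}$ has the following property. Consider any sequence of models satisfying A1--A3 with a fixed $\kappa$. For all fixed $0<\tau<\tau'$,
\begin{align}
\Pow(\beta)&\ge Q(\beta\sqrt{J_{\tau}})-o_{P}(1),\label{eq:lower}\\
\Env_{\tau'}(\beta)&\le Q(\beta\sqrt{J_{\tau}})+o_{P}(1),\label{eq:upper}
\end{align}
uniformly in $\beta\in\R$. In particular, for every $\tau>0$,
\[
\sup_{\beta\in\R}\{\Env_{\tau}(\beta)-\Pow(\beta)\}\le o_{P}(1).
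\]
\end{theorem}

Thus knowledge of $F$, together with freedom from the exactness requirement, is worth less than any fixed amount of additional noise. From here on the MST uses $\eta=\eta_{n}$.

\subsection{Removing the added noise}

Write $I(F)$ for the Fisher information for location of $F$.

\begin{corollary}\label{cor:oracle}
Assume A1--A3 with a fixed $F$.
\begin{enumerate}[(a)]
\item If $F$ has a log-concave density and $I(F)<\infty$, then, uniformly in $\beta$,
\[
\Pow(\beta)=\Env_{0}(\beta)+o_{P}(1)=Q(\beta\sqrt{J_{0}})+o_{P}(1).
\]
\item For general $F$, let $G_{n}(s)$ be the expectation over $x$ of $\sup_{\beta}\{\Env_{0}(\beta)-\Pow(\beta)\}_{+}$ when the errors have distribution $F_{s}$. Then $\int_{0}^{b}G_{n}(s)\,ds\to0$ for every $b>0$.
\end{enumerate}
\end{corollary}

Part (a) covers normal, logistic and Laplace errors. For such errors, no correctly calibrated test based on a regression equivariant estimator has asymptotically larger two-sided power than the MST. This includes the t-test, least absolute deviations, and the optimal M-estimators of \cite{BBEY13}. Part (b) shows that for other errors the added noise can matter only for a vanishing fraction of noise levels.

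\subsection{Comparison with classical benchmarks}

For a fixed $F$ with $\sigma>0$, the usual limiting power of the t-test is $Q(\beta\sqrt d/\sigma)$.

\begin{corollary}\label{cor:classical}
Assume A1--A3 with a fixed $F$ and $\sigma>0$.
\begin{enumerate}[(a)]
\item There is a constant $k=k(F,\kappa)\ge1$, with $k>1$ unless $F$ is normal, such that
\[
\Pow(\beta)\ge Q(\beta\sqrt{kd}/\sigma)-o_{P}(1)\quad\text{uniformly in }\beta .
\]
\item If $p=o(n)$, then $\Pow(\theta/\sqrt n)\ge Q\{\theta\sqrt{I(F)}\}-o_{P}(1)$ for each $\theta\ne0$, where $Q(\pm\infty)=1$.
\end{enumerate}
\end{corollary}

Part (a) is an analogue, with proportionally many nuisance covariates, of the theorem of \cite{CS58} on the normal scores test. Part (b) recovers the classical information bound throughout the range $p=o(n)$.

\subsection{Exceptional covariates}

For fixed $p$, adaptation holds under deterministic regularity conditions on the design. In proportional dimension it can fail even for a bounded $x$ orthogonal to $Z$.

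\begin{proposition}\label{prop:exception}
For $n$ divisible by $3$, there are designs with $P_{ii}\ge1/6$, $Px=x$, $|x|^{2}=n$ and $\max_{i}|x_{i}|\le\sqrt2$, a mixture $F$ of two normal distributions, and constants $\tau,\delta>0$ with the following property. For $\beta=n^{-1/2}$ and all large $n$, every exact test $\phi$ satisfies
\[
\inf_{\gamma}\tfrac12\big(\E^{0}_{\beta,\gamma}\phi+\E^{0}_{-\beta,\gamma}\phi\big)\le\Env_{\tau}(\beta)-\delta .
\]
\end{proposition}

\section{Discussion}

\subsection{Confidence sets by inverting the test}

Apply the MST to $y-xb$ for each $b\in\R$, with the same $t$, $g$ and critical value, and collect the values that are not rejected. By Theorem \ref{thm:exact}, this set covers $\beta$ with probability at least $1-\alpha$ for every design and all exchangeable errors. It covers a false value $b$ with probability $1-\Pow(\beta-b)$, so the results of Section \ref{sec:power} bound its false coverage. The set need not be an interval.

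\subsection{Connection to conditional randomization}

The statistic $S$ is the inner product of $x$ with a function of $(y,Z)$. It has the form of a distilled conditional randomization statistic \citep{CFJL18,LKJR22}. Conditional randomization tests are valid on average over $x$, under a model for $x$. The MST is valid for each $x$, whether or not A2 holds. The step from an average over $x$ to a typical $x$ in Theorem \ref{thm:crit} is an instance of the normality of typical projections \citep{S78,DF84}. What has to be added is uniformity over all exchangeable distributions.

\subsection{Computation and heavy tails}

The score $\hat\psi_{t}$ is a posterior mean over permutations, and \eqref{eq:crit} is a supremum over $\R^{n}$. It would be valuable to have a polynomial-time exact test with the property in Corollary \ref{cor:oracle}(a). A second open problem is the power under Cauchy errors. The set of plausible error vectors is then much larger, and the product of score error and entropy that appears in our proof is no longer $o(n)$.

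\begin{appendices}

\section{Technical Proofs}

The constant $C$ may change from line to line. It depends only on $\kappa$, $\eta$, the interval from which $t$ is drawn, and any fixed test function in use. Limits are taken along an arbitrary sequence of models satisfying the stated conditions, so they are uniform over such models. Since $Z$ includes the intercept, we may assume that $F$ has mean zero. We regard $\nabla\psi$ as an $n\times n$ matrix that vanishes on $V^{\perp}$, and write $\|\cdot\|_{F}$ for the Frobenius norm.

Under A2, $x^{T}u=\xi^{T}u$ for all $u\in V$, and for every symmetric matrix $A$,
\begin{equation}\label{eq:quad}
\E(\xi^{T}A\xi-\tr A)^{2}\le C\|A\|_{F}^{2}.
\end{equation}
Put $v=Px/\sqrt n$. By A1, \eqref{eq:quad} and the sub-Gaussian tail bound, with probability tending to one,
\begin{equation}\label{eq:goodx}
\kappa/2\le|v|^{2}\le2,\qquad|\xi|^{2}\le2n,\qquad\max_{i}|\xi_{i}|\le\log n .
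\end{equation}

\subsection{Standard facts about Gaussian smoothing}

Let $r_{0}$ be any random vector in $V$, and let $B$ be an independent standard Brownian motion in $V$. Let $r_{t}=r_{0}+B_{t}$ have density $m_{t}$, and put $\psi_{t}=-\nabla\log m_{t}$ and $J_{t}=\E|\psi_{t}(r_{t})|^{2}$. We omit the argument $r_{t}$ when it is clear. Differentiating the Gaussian kernel gives
\begin{equation}\label{eq:tweedie}
\psi_{t}=\frac{\E(B_{t}\mid r_{t})}{t},\qquad
\nabla\psi_{t}=\frac Pt-\frac{\Cov(B_{t}\mid r_{t})}{t^{2}},\qquad
U_{t}:=\frac{\Delta m_{t}}{m_{t}}=\E\Big(\frac{|B_{t}|^{2}}{t^{2}}-\frac dt\,\Big|\,r_{t}\Big).
\end{equation}
By Jensen's inequality, for every $a\in\R^{n}$,
\begin{equation}\label{eq:moments}
\E(a^{T}\psi_{t})^{2}\le\frac{|a|^{2}}t,\qquad J_{t}\le\frac dt,\qquad
\E\|\psi_{t}\|_{\infty}\le\sqrt{\frac{2\log(2n)}t},\qquad \E U_{t}^{2}\le\frac{2d}{t^{2}} .
\end{equation}
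Also $\tr\nabla\psi_{t}=|\psi_{t}|^{2}-U_{t}$. For $0<s<t$ we have $\E\{\psi_{s}(r_{s})\mid r_{t}\}=\psi_{t}(r_{t})$, and
\begin{equation}\label{eq:mckean}
\E|\psi_{s}(r_{s})-\psi_{t}(r_{t})|^{2}=J_{s}-J_{t}=\int_{s}^{t}\E\|\nabla\psi_{u}\|_{F}^{2}\,du .
\end{equation}
The last equality is the formula for the decay of Fisher information under heat flow \citep{M66,Vi00}.

Integration by parts gives $\E\,\psi_{t}^{T}f(r_{t})=\E\tr\{P\nabla f(r_{t})\}$ for Lipschitz $f:\R^{n}\to\R^{n}$. When $r_{0}=P\eps$ and A3 holds, the choice $f(r)=r$ yields
\begin{equation}\label{eq:CR}
J_{t}-\frac{d}{\sigma^{2}+t}=\E\Big|\psi_{t}-\frac{r_{t}}{\sigma^{2}+t}\Big|^{2}\ge0 .
\end{equation}
Hence, under A1 and A3,
\begin{equation}\label{eq:Jbounds}
\frac{\kappa}{1/\kappa+t}\le\frac{J_{t}}n\le\frac1t .
\end{equation}

\subsection{Proofs for Section \ref{sec:test}}

\begin{proof}[Proof of Proposition \ref{prop:net}]
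Put $A=\sqrt n\log n$, and let $e\in\cB$ be non-decreasing. With $k_{i}=\min(i,n+1-i)$, monotonicity gives $|e_{i}|\le A/\sqrt{k_{i}}$. Let group $j\ge0$ consist of the indices with $2^{j}\le k_{i}<2^{j+1}$. It has at most $2^{j+1}$ members, and there are at most $b=1+\log_{2}n$ groups.

Set $N=\lceil A\sqrt{2b}/\rho\rceil$. In group $j$, round each entry towards zero to a multiple of $A2^{-j/2}/N$. The rounded vector lies in $\cB$, and the total squared error is at most $2bA^{2}/N^{2}\le\rho^{2}$. Let $\cN(\rho)$ be the set of all vectors obtained in this way.

Within a group, the rounded entries are non-decreasing and lie in a fixed set of $2N+1$ values. They are therefore determined by the number of times each value occurs. Thus $\log|\cN(\rho)|\le b(2N+1)\log(n+1)$, which gives the bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:score}]
After permuting $e$, choose $a\in\cN(n^{1/6})$ with $|e-a|\le n^{1/6}$. Joint convexity of relative entropy gives $\KL(m_{e,\eta}\|m_{a,\eta})\le|e-a|^{2}/(2\eta)$. Since $\hat m_{\eta}\ge m_{a,\eta}/|\cN(n^{1/6})|$,
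\[
\KL(m_{e,\eta}\|\hat m_{\eta})\le\frac{n^{1/3}}{2\eta}+\log|\cN(n^{1/6})|\le Cn^{1/3}(\log n)^{4}.
\]
Both $m_{e,t}$ and $\hat m_{t}$ are finite Gaussian mixtures that solve $\partial_{t}m=\Delta m/2$. Integration by parts gives the identity of \cite{V10},
\[
\frac{d}{dt}\KL(m_{e,t}\|\hat m_{t})=-\frac12\int_{V}m_{e,t}\,|\psi_{e,t}-\hat\psi_{t}|^{2}.
\]
Integrate over $[\eta,2\eta]$ and use $\KL(m_{e,2\eta}\|\hat m_{2\eta})\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Under $H_{0}$ we have $r=P\eps$. By exchangeability, $\eps$ has the same distribution as $\Pi\eps$ with $\Pi$ independent of $\eps$. The Type I error is therefore an average of $\P_{e}\{D>c(x,Z)\}$ over $e$. Each of these probabilities is at most $\alpha$, because $c\mapsto\P_{e}(D>c)$ is right-continuous.
\end{proof}

\begin{lemma}\label{lem:norm}
Under A1, every $e$ with $\sum_{i}e_{i}=0$ satisfies $\P_{e}(|r|^{2}<\kappa|e|^{2}/2)\le C/n$.
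\end{lemma}

\begin{proof}
Take $|e|=1$ and write $w=\Pi e$. Then $|r|^{2}\ge\kappa+R$, where $R=\sum_{i\ne j}P_{ij}w_{i}w_{j}$. Since $\sum_{i}e_{i}=0$,
\[
\E w_{1}^{2}w_{2}^{2}=O(n^{-2}),\qquad \E w_{1}^{2}w_{2}w_{3}=O(n^{-3}),\qquad \E w_{1}w_{2}w_{3}w_{4}=O(n^{-4}).
\]
We also have $\sum_{j\ne i}P_{ij}=-P_{ii}$ and $\sum_{j}P_{ij}^{2}\le1$. It follows that the sums of $P_{ij}^{2}$, $P_{ij}P_{ik}$ and $P_{ij}P_{kl}$ over distinct indices are $O(n)$, $O(n)$ and $O(n^{2})$ respectively. Thus $\E R^{2}=O(1/n)$, and Chebyshev's inequality applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
Fix $c>0$. The main task is to prove
\begin{equation}\label{eq:uniform}
\sup_{e\in\cB}\P_{e}(|S|>c)\le\P(|\zeta|>c)+o_{P}(1).
\end{equation}

\textit{Step 1: a finite set of nulls.} Let $\cN^{*}=\cN(1/\log n)$, so that $\log|\cN^{*}|\le C\sqrt n(\log n)^{5}$. The statistic $S$ depends on the data only through $(t,r_{t})$. The distributions of this pair under $e$ and $e'$ are within $|e-e'|/\sqrt\eta$ in total variation. Hence it suffices to prove \eqref{eq:uniform} with $\cN^{*}$ in place of $\cB$.

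For $e\in\cN^{*}$ write
\[
S=\xi^{T}w_{e}+\xi^{T}q_{e},\qquad w_{e}=\nu\{\psi_{e,t}(r_{t})\},\qquad q_{e}=\nu\{\hat\psi_{t}(r_{t})\}-w_{e}.
\]
Under $\P_{e}$, the distribution of $(w_{e},q_{e})$ does not depend on $\xi$. Fix $0<\delta<\min(c,1)$. Choose a smooth function $h:\R\to[0,1]$ with $h(u)=1$ for $|u|\ge c$ and $h(u)=0$ for $|u|\le c-\delta$. Then
\begin{equation}\label{eq:split}
\P_{e}(|S|>c)\le H_{e}(\xi)+C(\xi^{T}\Sigma_{e}\xi)^{1/2},\qquad
H_{e}(\xi)=\E_{e}h(\xi^{T}w_{e}),\quad\Sigma_{e}=\E_{e}q_{e}q_{e}^{T}.
\end{equation}

\textit{Step 2: the error of the score.} The map $\nu$ is the projection onto the ball of radius $\eta\sqrt n/2$, divided by that radius. It is therefore $2/(\eta\sqrt n)$-Lipschitz, and Proposition \ref{prop:score} gives
\[
\tr\Sigma_{e}\le Cn^{-2/3}(\log n)^{4}.
\]
By A2, $\E\exp\{\eta(a^{T}\xi)^{2}/4\}\le\sqrt2$ for every unit vector $a$. If $\Sigma_{e}\neq0$, the ratio $\xi^{T}\Sigma_{e}\xi/\tr\Sigma_{e}$ is a convex combination of such squares. Jensen's and Markov's inequalities give
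\[
\P\{\xi^{T}\Sigma_{e}\xi>(4u/\eta)\tr\Sigma_{e}\}\le\sqrt2\exp(-u).
\]
Take $u=\log|\cN^{*}|+\log n$ and apply a union bound. With probability tending to one,
\begin{equation}\label{eq:bias}
\max_{e\in\cN^{*}}\xi^{T}\Sigma_{e}\xi\le Cn^{-1/6}(\log n)^{9}.
\end{equation}

\textit{Step 3: the mean of $H_{e}$.} For a fixed vector $w$ with $|w|\le1$, Lindeberg's replacement argument gives
\[
|\E h(\xi^{T}w)-\E h(|w|\zeta)|\le C\sum_{i}|w_{i}|^{3}\le C\|w\|_{\infty}.
\]
By \eqref{eq:moments}, $\E_{e}\|w_{e}\|_{\infty}\le C(\log n/n)^{1/2}$. Hence, uniformly in $e$,
\begin{equation}\label{eq:annealed}
\E H_{e}(\xi)\le\P(|\zeta|>c-\delta)+o(1).
\end{equation}

\textit{Step 4: concentration of $H_{e}$.} Again by \eqref{eq:moments},
\begin{equation}\label{eq:lip}
|H_{e}(\xi)-H_{e}(\xi')|\le Cn^{-1/2}\,\E_{e}|(\xi-\xi')^{T}\psi_{e,t}|\le Cn^{-1/2}|\xi-\xi'| .
\end{equation}
Let $A_{e}$ be the set of $\xi'$ with $H_{e}(\xi')\le\E H_{e}(\xi)+\delta$ and $\|\xi'\|_{\infty}\le\log n$. Since $0\le H_{e}\le1$, Markov's inequality and \eqref{eq:goodx} give $\P(\xi\in A_{e})\ge\delta/3$ for large $n$.

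Let $d_{H}$ denote Hamming distance. For independent coordinates, the bounded differences inequality, applied to both tails of $d_{H}(\xi,A)$, gives
\[
\P(\xi\in A)\,\P\{d_{H}(\xi,A)\ge s\}\le\exp(-s^{2}/n).
\]
Take $s=n^{0.9}$. Since $|\cN^{*}|\exp(-n^{0.8})\to0$, with probability tending to one we have $d_{H}(\xi,A_{e})<n^{0.9}$ for all $e\in\cN^{*}$. If also $\|\xi\|_{\infty}\le\log n$, then $\xi$ is within Euclidean distance $2n^{0.45}\log n$ of every $A_{e}$. By \eqref{eq:lip},
\[
\max_{e\in\cN^{*}}\{H_{e}(\xi)-\E H_{e}(\xi)\}\le\delta+o(1).
\]
Combine this with \eqref{eq:split}--\eqref{eq:annealed} and let $\delta\downarrow0$. This proves \eqref{eq:uniform}.

\textit{Step 5: all error vectors.} Centring $e$ does not change $r$, so assume $\sum_{i}e_{i}=0$. If $e\notin\cB$, Lemma \ref{lem:norm} gives $\P_{e}(|r|^{2}\le n\log n)\le C/n$ for large $n$. On the event \eqref{eq:goodx}, every centred $e$ satisfies
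\[
\E_{e}(x^{T}r)^{2}=\frac{|Px|^{2}|e|^{2}}{n-1}\le3|e|^{2}.
\]
Lemma \ref{lem:norm} and Markov's inequality then give $\P_{e}(\eta|T|>c)\le6\eta/c^{2}+C/n$. Therefore
\[
\sup_{e\in\R^{n}}\P_{e}(D>c)\le\P(|\zeta|>c)+6\eta/c^{2}+o_{P}(1).
\]
For each $c>c_{\eta}$, the right side is below $\alpha$ with probability tending to one.
\end{proof}

\subsection{Proof of Theorem \ref{thm:power}}

In this subsection A1--A3 hold, and $m_{t}$, $\psi_{t}$, $J_{t}$ refer to $r_{0}=P\eps$. Write $\beta=\theta/\sqrt n$, so that the alternative shifts $r$ and $r_{t}$ by $\theta v$. For given $(x,t)$, let $\P_{\theta}$ be the distribution of $r_{t}$, and define
\[
L_{\theta}(r)=\frac{m_{t}(r-\theta v)}{m_{t}(r)},\qquad W=v^{T}\psi_{t}(r_{t}),\qquad K(r)=v^{T}\nabla\psi_{t}(r)v,\qquad j=J_{t}/n .
\]

\begin{lemma}\label{lem:invariant}
In the definition of $\Env_{\tau}$, it suffices to consider tests that depend only on $Py$.
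\end{lemma}

\begin{proof}
This is the Hunt--Stein argument. Draw $\gamma$ so that $Z\gamma\sim N\{0,\lambda^{2}(I_{n}-P)\}$, and put $\phi_{\lambda}(r)=\E\phi(r+Z\gamma)$. The distributions of $y$ and $Py+Z\gamma$ differ in total variation by at most $\E\min(1,|x\beta+\eps|/\lambda)$, which tends to zero as $\lambda\to\infty$. Thus, for each $\beta$ and each error distribution, the rejection probability of $\phi_{\lambda}$ is within $o(1)$ of an average over $\gamma$ of those of $\phi$. Multiplying $\phi_{\lambda}$ by a factor tending to one restores the level.
\end{proof}

The next lemma shows that the observed information $K$ concentrates for most noise levels. Averaging over a noise level to obtain such concentration is a standard device in high-dimensional Bayesian inference; see \cite{BM19}.

\begin{lemma}\label{lem:conc}
Let $\beta=0$, and let $t$ be uniform on a fixed interval $[\tau,\tau']$ with $0<\tau<\tau'$. With expectation taken over $t$, $\xi$ and $r_{t}$,
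\[
\E\big||\psi_{t}|^{2}-J_{t}\big|=o(n),\qquad \E|K(r_{t})-j|=o(1).
\]
\end{lemma}

\begin{proof}
\textit{Step 1.} Put $Y_{t}=-\log m_{t}(r_{t})$. We show that $\Var Y_{t}\le Cn$ for each $t\in[\tau,\tau'+1]$.

Let $m^{(i)}$ be the density of $r_{t}-\eps_{i}P_{\cdot i}$, where $P_{\cdot i}$ is column $i$ of $P$. This vector does not involve $\eps_{i}$. Put
\[
\Lambda_{i}=\frac{m^{(i)}(r_{t}-\eps_{i}P_{\cdot i})}{m_{t}(r_{t})}.
\]
Apply the Efron--Stein inequality to the independent variables $\eps_{1},\ldots,\eps_{n},B_{t}$, and the Gaussian Poincar\'e inequality to the last of them \citep[Chapter 3]{BLM13}. This gives
\[
\Var Y_{t}\le tJ_{t}+\sum_{i}\E(\log\Lambda_{i})^{2}.
\]
The first term is at most $n$.

The variable $\Lambda_{i}$ is the likelihood ratio of the joint distribution of $(\eps_{i},r_{t})$ to the product of its marginals. Since $\E\Lambda_{i}^{-1}\le1$, the negative part of $\log\Lambda_{i}$ has second moment at most $2$. The second moment of the positive part is the $f$-divergence between these two distributions for the convex function $u(\log_{+}u)^{2}$.

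The vector $r_{t}$ is obtained from $w_{i}=\eps_{i}+\sqrt t g_{i}$ by independent randomization. Let $f_{t}$ be the density of $w_{i}$. The data processing inequality gives
\[
\E(\log_{+}\Lambda_{i})^{2}\le\E\Big\{\log_{+}\frac{(2\pi t)^{-1/2}}{f_{t}(w_{i})}\Big\}^{2}.
\]
With $q(w)=\exp(-|w|)/2$, the logarithm on the right is at most $C+|w_{i}|+\log_{+}\{q(w_{i})/f_{t}(w_{i})\}$. The last ratio has mean one, so its $\log_{+}$ has second moment at most $2$. Hence $\E(\log\Lambda_{i})^{2}\le C$.

\textit{Step 2.} It\^o's formula and the heat equation give, for $0<\delta\le1$,
\[
Y_{t+\delta}-Y_{t}=\frac12\int_{t}^{t+\delta}|\psi_{s}|^{2}ds+\int_{t}^{t+\delta}\psi_{s}^{T}dB_{s}-\int_{t}^{t+\delta}U_{s}\,ds .
\]
By Step 1 and \eqref{eq:moments}, the average $M=\delta^{-1}\int_{t}^{t+\delta}|\psi_{s}|^{2}ds$ has standard deviation at most $C\sqrt n/\delta$. By \eqref{eq:mckean} and the Cauchy--Schwarz inequality,
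\[
\E\big||\psi_{t}|^{2}-M\big|\le C\sqrt n\,(J_{t}-J_{t+\delta})^{1/2}.
\]
So, for each fixed $t\in[\tau,\tau']$,
\[
\E\big||\psi_{t}|^{2}-J_{t}\big|\le C\sqrt n/\delta+C\sqrt n\,(J_{t}-J_{t+\delta})^{1/2}.
\]
Monotonicity of $J_{t}$ gives $\int_{\tau}^{\tau'}(J_{t}-J_{t+\delta})\,dt\le\delta J_{\tau}\le Cn\delta$. Averaging over $t$ with $\delta=n^{-1/3}$ yields the bound $Cn^{5/6}$, which is the first claim.

\textit{Step 3.} We have $nK(r_{t})=\xi^{T}\nabla\psi_{t}\,\xi$, and $\xi$ is independent of $(t,r_{t})$. By \eqref{eq:quad} and the identity $\tr\nabla\psi_{t}=|\psi_{t}|^{2}-U_{t}$,
\[
n\,\E|K(r_{t})-j|\le C\,\E\|\nabla\psi_{t}\|_{F}+\E|U_{t}|+\E\big||\psi_{t}|^{2}-J_{t}\big| .
\]
The first two terms are $O(\sqrt n)$ by \eqref{eq:mckean} and \eqref{eq:moments}.
\end{proof}

\begin{lemma}\label{lem:LAN}
Consider deterministic sequences $x$, $t\in[\tau,\tau']$ and $\theta$ such that $|v|^{2}\le2$, $\E_{0}|K(r_{t})-j|\to0$ and $\theta\sqrt j\to\mu\in\R$. Then $\P_{\theta}$ is contiguous to $\P_{0}$, the statistic $W/\sqrt j$ converges in distribution to $N(\mu,1)$ under $\P_{\theta}$, and
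\[
\limsup_{n}\Env_{t}(\theta/\sqrt n)\le Q(\mu).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:Jbounds}, $j$ is bounded away from zero and infinity, so $\theta$ is bounded. The ratio $L_{u}(r_{t})$ is the conditional expectation of $\exp\{uv^{T}B_{t}/t-u^{2}|v|^{2}/(2t)\}$ given $r_{t}$. Therefore
\begin{equation}\label{eq:chi}
\E_{0}L_{u}^{2}\le\exp(2u^{2}/\tau).
\end{equation}
This gives contiguity and uniform integrability. By \eqref{eq:tweedie}, $K(r_{t})$ has a bounded fourth moment, so $\E_{0}\{K(r_{t})-j\}^{2}\to0$.

Taylor's formula gives
\[
\log L_{\theta}=\theta W-\int_{0}^{\theta}(\theta-u)K(r_{t}-uv)\,du .
\]
By a change of variables, $\E_{0}|K(r_{t}-uv)-j|=\E_{0}\{|K(r_{t})-j|L_{-u}\}$. By \eqref{eq:chi} and the Cauchy--Schwarz inequality, this tends to zero uniformly for bounded $u$. Hence $\log L_{\theta}-\theta W+\theta^{2}j/2\to0$ in $\P_{0}$-probability. The same holds with $-\theta$ in place of $\theta$.

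Let $\chi(s)=\E_{0}\exp(isW)$. The derivative of $W$ in the direction $v$ is $K$, so integration by parts gives
\[
\chi'(s)=-s\,\E_{0}\{K(r_{t})\exp(isW)\}=-sj\chi(s)+o(1),
\]
uniformly on bounded intervals. Thus $W/\sqrt j$ converges to $N(0,1)$ under $\P_{0}$. By Le Cam's third lemma, it converges to $N(\mu,1)$ under $\P_{\theta}$.

Finally, $\bar L=(L_{\theta}+L_{-\theta})/2$ converges in distribution under $\P_{0}$ to $\exp(-\mu^{2}/2)\cosh(\mu\zeta)$. A level $\alpha$ test based on $r_{t}$ has average power at most $k\alpha+\E_{0}(\bar L-k)_{+}$, for every $k\ge0$. For $k=\exp(-\mu^{2}/2)\cosh(\mu z)$ this bound tends to $Q(\mu)$. Lemma \ref{lem:invariant} completes the proof.
\end{proof}

\begin{lemma}\label{lem:adapt}
Fix $\eta$ and take $\kappa=\eta$. Let $\beta=0$ and $t\sim\mathrm{Unif}[\eta,2\eta]$. Then $S-W/\sqrt j\to0$ in probability, jointly over $t$, $\xi$ and $r_{t}$.
\end{lemma}

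\begin{proof}
Let $e$ be the vector of order statistics of $\eps$. By \eqref{eq:tweedie} and the tower property, $\psi_{t}(r_{t})=\E\{\psi_{e,t}(r_{t})\mid t,r_{t}\}$. Hence
\[
\E|\hat\psi_{t}-\psi_{t}|\le\E|\hat\psi_{t}-\psi_{e,t}| .
\]
The event $e\in\cB$ contributes $o(\sqrt n)$ to the right side, by Proposition \ref{prop:score}. For its complement, \eqref{eq:tweedie} gives $|\hat\psi_{t}(r)|\le(|r|+\sqrt n\log n)/t$, and \eqref{eq:moments} gives $\E_{e}|\psi_{e,t}|\le C\sqrt n$. The contribution of the complement is therefore at most
\[
C\,\E\{|\eps|\,I(|\eps|>\sqrt n\log n)\}\le C\sqrt n/\log n .
\]
So $\E|\hat\psi_{t}-\psi_{t}|=o(\sqrt n)$, and $|\nu(\hat\psi_{t})-\nu(\psi_{t})|\to0$ in probability.

By \eqref{eq:Jbounds}, $J_{t}\ge\eta^{2}n/2$. By Lemma \ref{lem:conc}, $|\psi_{t}|^{2}/J_{t}\to1$ in probability. Hence $|\nu(\psi_{t})-\psi_{t}/\sqrt{J_{t}}|\to0$ in probability. We conclude that $S-W/\sqrt j=\xi^{T}a$, where $a$ is independent of $\xi$ and $|a|\to0$ in probability. The claim follows from $\E\{(\xi^{T}a)^{2}\mid a\}=|a|^{2}$.
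\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
\textit{The upper bound.} Draw $t$ uniformly from $[\tau,\tau']$. By Lemma \ref{lem:conc} and Markov's inequality, there are sets $\mathcal G_{n}$ of pairs $(x,t)$, with probability tending to one, on which \eqref{eq:goodx} holds and $\E_{0}|K(r_{t})-j|\to0$ uniformly.

Take any sequence in $\mathcal G_{n}$ and any sequence $\theta$. Every subsequence has a further subsequence along which $\theta\sqrt j$ converges in $[-\infty,\infty]$. If the limit is finite, Lemma \ref{lem:LAN} applies. Otherwise $Q(\theta\sqrt j)\to1$. Thus, uniformly over $\mathcal G_{n}$ and $\beta$,
\[
\Env_{\tau'}(\beta)\le\Env_{t}(\beta)\le Q(\beta\sqrt{J_{t}})+o(1)\le Q(\beta\sqrt{J_{\tau}})+o(1).
\]
This proves \eqref{eq:upper}.

\textit{The lower bound for fixed $\eta$.} Take $\kappa=\eta$ and $[\tau,\tau']=[\eta,2\eta]$. By Theorem \ref{thm:crit} and Lemma \ref{lem:adapt}, we can shrink $\mathcal G_{n}$, keeping its probability tending to one, so that uniformly on $\mathcal G_{n}$,
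\[
c(x,Z)\le c_{\eta}+o(1),\qquad \E_{0}\min(1,|S-W/\sqrt j|)\to0 .
\]
Let $\Pow(\beta\mid t)$ be the power given $t$, and again take a sequence in $\mathcal G_{n}$ and a sequence $\theta$.

Suppose that $\theta\sqrt j\to\mu\in\R$. By Lemma \ref{lem:LAN} and contiguity, $S$ converges to $N(\mu,1)$ under $\P_{\theta}$. Since $|r|\le|\theta||v|+|\eps|$, the indicator in \eqref{eq:stat} equals one with probability tending to one. The density of $|\zeta+\mu|$ is at most one, so
\[
\liminf_{n}\Pow(\beta\mid t)\ge\P(|\zeta+\mu|>c_{\eta})\ge Q(\mu)-(c_{\eta}-z).
\]
Suppose instead that $|\theta|\to\infty$. Both $v^{T}\eps$ and $|\eps|/\sqrt n$ are bounded in probability, so
\[
|T|\ge\frac{|\theta||v|^{2}-|v^{T}\eps|}{(|\theta||v|+|\eps|)/\sqrt n}\to\infty
\]
in probability. Then $\Pow(\beta\mid t)\to1$.

By the subsequence argument, $\Pow(\beta\mid t)\ge Q(\beta\sqrt{J_{t}})-(c_{\eta}-z)-o(1)$ uniformly over $\mathcal G_{n}$ and $\beta$. Let $R_{n}(\eta)$ be the supremum of
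\[
\E\sup_{\beta}\{Q(\beta\sqrt{J_{2\eta}})-\Pow(\beta)\}_{+}
\]
over all models of size $n$ that satisfy A1--A3 with $\kappa=\eta$, where the test has tuning parameter $\eta$. Averaging over $t$ and $x$, and using $J_{t}\ge J_{2\eta}$, we obtain $\limsup_{n}R_{n}(\eta)\le c_{\eta}-z$.

\textit{The choice of $\eta_{n}$.} The quantity $R_{n}(\eta)$ depends only on $n$, $\eta$ and $\alpha$. Since $c_{\eta}\downarrow z$, we can choose $\eta_{n}\to0$ slowly enough that $R_{n}(\eta_{n})\to0$. Given $\kappa$ and $\tau$, for large $n$ we have $\eta_{n}\le\kappa$ and $2\eta_{n}\le\tau$. Then A1--A3 hold with $\eta_{n}$ in place of $\kappa$, and $J_{2\eta_{n}}\ge J_{\tau}$. This proves \eqref{eq:lower}.
\end{proof}

\subsection{Proofs of the remaining results}

The function $\mu Q'(\mu)$ is bounded. Hence, for $J\ge J'>0$,
\begin{equation}\label{eq:Q}
\sup_{\beta}\{Q(\beta\sqrt J)-Q(\beta\sqrt{J'})\}\le C_{\alpha}\log(J/J').
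\end{equation}
We also use the variational formula $I(F)=\sup_{f}\int(2f'-f^{2})\,dF$, where $f$ ranges over smooth functions with compact support \citep[Chapter 4]{H81}. Together with $I(F_{t})\le I(F)$, it implies $I(F_{t})\to I(F)$ as $t\downarrow0$.

\begin{proof}[Proof of Corollary \ref{cor:oracle}]
(a) Write the density of $F_{t}$ as $\exp(-\rho_{t})$, and let $w=\eps+\sqrt t g$, so that $r_{t}=Pw$. Convolutions and marginals of log-concave densities are log-concave \citep{P73}, so $\nabla\psi_{t}\succeq0$. Differentiating the marginal density gives
\[
\nabla\psi_{t}=\E[P\diag\{\rho_{t}''(w_{i})\}P\mid r_{t}]-\Cov\{P\rho_{t}'(w)\mid r_{t}\},
\]
where $\rho_{t}'$ acts coordinatewise. If $0\preceq A\preceq A'$, then $\|A\|_{F}\le\|A'\|_{F}$. Therefore $\E\|\nabla\psi_{t}\|_{F}^{2}\le n\,\E\rho_{t}''(w_{1})^{2}$. Applying \eqref{eq:mckean} both in $V$ and in one dimension, we get
\begin{equation}\label{eq:equi}
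J_{s}-J_{t}\le n\{I(F)-I(F_{t})\}\qquad(0\le s<t).
\end{equation}

Choose $t=t_{n}\to0$ slowly enough that \eqref{eq:lower} and \eqref{eq:upper} hold with $\tau=t/2$ and $\tau'=t$. By \eqref{eq:Jbounds}, \eqref{eq:Q} and \eqref{eq:equi}, uniformly in $\beta$,
\begin{equation}\label{eq:sandwich}
\Pow(\beta)\ge Q(\beta\sqrt{J_{0}})-o_{P}(1),\qquad\Env_{t}(\beta)\le Q(\beta\sqrt{J_{0}})+o_{P}(1).
\end{equation}
We now replace $\Env_{t}$ by $\Env_{0}$. It suffices to treat bounded $\theta=\beta\sqrt n$, since $Q(\beta\sqrt{J_{0}})\to1$ when $|\theta|\to\infty$.

Choose $s=s_{n}\in(0,t)$ so small that the total variation distance between $F_{s}^{\otimes n}$ and $F^{\otimes n}$ tends to zero. Then $\Env_{0}\le\Env_{s}+o(1)$. Write $L^{s}_{\theta}$ and $L^{t}_{\theta}$ for the likelihood ratios of $r_{s}$ and $r_{t}$. Given a test $\phi(r_{s})$, the test $\E_{0}(\phi\mid r_{t})$ has the same level, and its power is $\E_{0}(\phi L^{t}_{\theta})$. The loss of power is thus at most $\E_{0}(L^{s}_{\theta}-L^{t}_{\theta})_{+}$.

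Put $\Gamma_{u}=v^{T}\{\psi_{s}(r_{s}-uv)-\psi_{t}(r_{t}-uv)\}$. Then
\[
\log(L^{s}_{\theta}/L^{t}_{\theta})=\int_{0}^{\theta}\Gamma_{u}\,du,\qquad\E_{0}(L^{s}_{u}|\Gamma_{u}|)=\E_{0}|\Gamma_{0}| .
\]
By log-concavity, $L^{s}_{u}\ge\min(1,L^{s}_{\theta})$ for $u$ between $0$ and $\theta$. Also $(a-b)_{+}\le a\min\{1,|\log(a/b)|\}$ for $a,b>0$. So, for every $A\ge1$,
\[
\E_{0}(L^{s}_{\theta}-L^{t}_{\theta})_{+}\le A|\theta|\,\E_{0}|\Gamma_{0}|+\E_{0}\{L^{s}_{\theta}I(L^{s}_{\theta}>A)\}.
\]
By \eqref{eq:mckean} and \eqref{eq:equi}, the mean of $\E_{0}\Gamma_{0}^{2}$ over $\xi$ is $(J_{s}-J_{t})/n\to0$. Hence the first term is $o_{P}(1)$.

The second term is the probability under the alternative of an event whose null probability is at most $1/A$. When $I(F)<\infty$, shifts of $F^{\otimes n}$ by vectors of bounded norm and vanishing largest entry are contiguous to $F^{\otimes n}$ \citep[Chapter VI]{HS67}. On the event \eqref{eq:goodx} this applies to the shift $\theta\xi/\sqrt n$, and contiguity passes to $r_{s}$. So the second term vanishes as $n\to\infty$ and then $A\to\infty$, uniformly for bounded $\theta$.

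Thus \eqref{eq:sandwich} holds with $\Env_{0}$ in place of $\Env_{t}$. The MST is itself available to the oracle, so $\Pow(\beta)+\Pow(-\beta)\le2\Env_{0}(\beta)$. Together these inequalities prove (a).

(b) Fix $0<a<b$ and $0<\delta<a/2$, and let $J$ continue to refer to $F$. For $s\in[a,b]$, apply \eqref{eq:upper} to $F$ with $(\tau,\tau')=(s-\delta,s)$, and apply \eqref{eq:lower} to $F_{s}$ with $\tau=\delta$. By \eqref{eq:Q},
\[
G_{n}(s)\le C_{\alpha}\log(J_{s-\delta}/J_{s+\delta})+o(1).
\]
By \eqref{eq:Jbounds}, $\log(J_{s}/n)$ is bounded on $[a/2,2b]$ uniformly in $n$. The integral of the logarithm over $[a,b]$ therefore telescopes to $O(\delta)$. Since $0\le G_{n}\le1$, dominated convergence gives $\limsup_{n}\int_{0}^{b}G_{n}\le a+O(\delta)$. Let $\delta\downarrow0$ and then $a\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:classical}]
(a) For $k=1$ the claim follows from \eqref{eq:lower}, \eqref{eq:CR} and \eqref{eq:Q} on letting $\tau\downarrow0$.

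Now let $F$ be non-normal and $0<\tau\le1$. Put $s^{2}=\sigma^{2}+\tau$, and let $X_{i}=r_{\tau,i}/(s\sqrt{P_{ii}})$ be the standardized coordinates of $r_{\tau}$ under $H_{0}$. Each $r_{\tau,i}$ is the sum of $P_{ii}\eps_{i}$ and an independent centred variable of bounded variance. We claim that the Kolmogorov distance between $X_{i}$ and $\zeta$ exceeds a constant $k_{0}=k_{0}(F,\kappa)>0$. Otherwise, by tightness, $a\eps_{1}$ plus an independent variable would be normal for some $a\ge\kappa$. Cram\'er's decomposition theorem would then make $F$ normal.

The solution of Stein's equation for a half-line is bounded by one and has derivative bounded by one \citep[Lemma 2.3]{CGS11}. Hence there are Lipschitz functions $f_{i}$ with $|f_{i}|\le1$ and $\E\{f_{i}'(X_{i})-X_{i}f_{i}(X_{i})\}\ge k_{0}$. Let $f$ be the vector with entries $f_{i}(X_{i})$. Integration by parts gives
\[
\E\,(\psi_{\tau}-r_{\tau}/s^{2})^{T}f=\sum_{i}\frac{\sqrt{P_{ii}}}{s}\,\E\{f_{i}'(X_{i})-X_{i}f_{i}(X_{i})\}\ge\frac{n\sqrt\kappa\,k_{0}}{s}.
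\]
Since $|f|^{2}\le n$, the Cauchy--Schwarz inequality and \eqref{eq:CR} give
\[
J_{\tau}\ge\frac{(1+\kappa k_{0}^{2})\,d}{\sigma^{2}+\tau}.
\]
Apply \eqref{eq:lower} with a sufficiently small $\tau$ to obtain the claim with $k=1+\kappa k_{0}^{2}/2$.

(b) Let $f_{0}$ be smooth with compact support, and let $f$ have entries $f_{0}(r_{\tau,i})$. Then
\[
J_{\tau}\ge2\,\E\psi_{\tau}^{T}f-\E|f|^{2}=\sum_{i}\E\{2P_{ii}f_{0}'(r_{\tau,i})-f_{0}(r_{\tau,i})^{2}\}.
\]
With $w=\eps+\sqrt\tau g$, we have $\E|r_{\tau}-w|^{2}=p(\sigma^{2}+\tau)=o(n)$. Also $\sum_{i}(1-P_{ii})=p=o(n)$. Hence $\liminf_{n}J_{\tau}/n\ge\int(2f_{0}'-f_{0}^{2})\,dF_{\tau}$. Apply \eqref{eq:lower}, let $\tau\downarrow0$, and take the supremum over $f_{0}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exception}]
Split the observations into $N=n/3$ triples, and let $u=(2,-1,-1)^{T}/\sqrt6$. Let $V$ be spanned by one copy of $u$ on each triple, and let $Z$ span $V^{\perp}$, which contains the intercept. Let $x$ equal $\sqrt3u$ on every triple. Take $F=\frac23N(0,1)+\frac13N(1,1)$.

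The residual vector amounts to $N$ i.i.d.\ observations $X_{k}$. Under $H_{0}$ they have the density $m$ of $u^{T}(\eps_{1},\eps_{2},\eps_{3})^{T}$, and the alternatives shift them by $\pm N^{-1/2}$. The density $m$ is a finite mixture of normal densities with variance one. Its score $\psi=-m'/m$ therefore differs from the identity by a bounded function. Its characteristic function has no zeros, because that of $F$ has none.

Put $\Psi(s)=\E\psi(X_{1}+s)$ under $H_{0}$. This function is real analytic, $\Psi(0)=0$, and $\Psi(s)-s$ is bounded. We claim that
\begin{equation}\label{eq:nonorth}
\sum_{i=1}^{3}\Psi(u_{i}a)\ne0\quad\text{for some }a\in\R .
\end{equation}
Otherwise $\Psi(2s)+2\Psi(-s)=0$ for all $s$. Comparing Taylor coefficients shows that $\Psi$ is linear, so $\Psi(s)=s$. The bounded function $\psi(w)-w$ is then orthogonal to all translates of $m$. By Wiener's theorem these translates span a dense subspace of $L^{1}$, so $\psi(w)=w$ and $m$ is standard normal. This is impossible, because $m$ has variance $11/9$.

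Let $F'=(1-N^{-1/2})F+N^{-1/2}F(\cdot-a)$. Under $H_{0}$ with errors from $F'$, the density of $X_{k}$ is $m\{1+N^{-1/2}\ell+O(N^{-1})\}$, where the remainder is measured in $L^{2}(m)$ and
\[
\ell(w)=\sum_{i=1}^{3}\{m(w-u_{i}a)/m(w)-1\}.
\]
This null is therefore contiguous to the null with errors from $F$. Put $\mu^{2}=\int\psi^{2}m$ and $W_{N}=\sum_{k}\psi(X_{k})/(\mu\sqrt N)$. By \eqref{eq:nonorth}, $\int\psi\ell m\ne0$. By Le Cam's third lemma, $W_{N}$ converges under $F'$ to a normal distribution with variance one and non-zero mean. So the test $\phi^{*}=I(|W_{N}|>z)$ has limiting Type I error greater than $\alpha$ under $F'$.

Suppose that, along a subsequence, exact tests $\phi$ had average power at least $Q(\mu)-o(1)$ for every $\gamma$. By the argument of Lemma \ref{lem:invariant}, we may take $\phi$ to depend only on $r$, with level $\alpha$ under both $F$ and $F'$. The average likelihood ratio of the two alternatives is $\exp(-\mu^{2}/2)\cosh(\mu W_{N})+o(1)$ in $L^{1}$. Comparing the powers and levels of $\phi$ and $\phi^{*}$ gives
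\[
\E_{0}\big[(\phi^{*}-\phi)\{\cosh(\mu W_{N})-\cosh(\mu z)\}\big]\le o(1).
\]
The two factors have the same sign, so $\phi-\phi^{*}\to0$ in probability under $F$. By contiguity the same holds under $F'$, which contradicts the level of $\phi$.

The best average power of an exact test thus has upper limit strictly below $Q(\mu)$. On the other hand, the score test for $F_{\tau}$ shows that $\liminf_{n}\Env_{\tau}(n^{-1/2})\ge Q(\mu_{\tau})$, where $\mu_{\tau}^{2}$ is the Fisher information of $m*N(0,\tau)$. Since $\mu_{\tau}\to\mu$ as $\tau\downarrow0$, any sufficiently small $\tau$ and $\delta$ have the stated property.
\end{proof}

\end{appendices}

\end{document}
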